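\documentclass[sigconf,nonacm]{acmart}

\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Nearly Instance-Optimal Auto-Bidding via Horizon-Aggregate Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Forecast-based auto-bidders, such as the Generative Response Model of Yang, Zuo, and Kim, compress the rest of a campaign into one response curve and replan at every tick.
The compression discards the order in which impressions arrive, and this order matters once forecasts are imperfect.
We determine what the compression costs in truthful auctions.
We give a controller that reads only the aggregate curve and its error bars, and that solves four scalar equations per tick.
We compare it with a planner who knows every per-tick curve exactly and is uncertain only about how much it can spend, with error bars wider by a constant factor.
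On \emph{every} market, the controller's regret is within a factor $O(1+\log(\eps_1/\eps_T))$ of the planner's local minimax regret, where $\eps_1$ and $\eps_T$ are the first and last error bars.
No stationarity, independence, smoothness, or non-degeneracy is assumed.
The logarithm is necessary, even for randomized controllers with exact aggregate curves.
The result extends to joint budget and cost-per-acquisition constraints.
In contrast, re-solving on the forecast can lose a quarter of the optimal value even when the forecast is the exact conditional mean.
\end{abstract}

\maketitle

\section{Introduction}
An auto-bidder must spread a budget over a market that changes during the campaign, often while meeting a cost-per-acquisition (CPA) target.
Yang, Zuo, and Kim \cite{yang2026} propose to divide this task between a forecaster and a small controller.
Their Generative Response Model (GRM) predicts the total cost and value of the remaining campaign as functions of one bid multiplier.
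Their min-pacing controller then solves the constraints on these curves at every tick.

The design relies on one aggregate curve being nearly as useful as a separate curve for each future tick.
The structural-gap theorem of \cite{yang2026} supports this when the curves are known and the plan is made once.
In a truthful auction that gap is zero, because a constant multiplier is optimal in hindsight.
Forecast error changes the question.
An early mistake is cheap if similar impressions arrive later and can be used to offset it, and it is expensive otherwise.
Per-tick curves say which impressions will still be on offer when the forecast has improved.
The aggregate curve does not.

Existing guarantees do not measure the value of this information.
Worst-case bounds for non-stationary pacing are of order $\sqrt T$ plus a term for prediction error \cite{jiang2025,balseiro2023}, also on markets where much less is possible.
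Faster rates are known under structural conditions, such as finitely many impression types \cite{arlotto2019,vera2021}, identically distributed arrivals \cite{besbes2022}, or smooth and non-degenerate drift \cite{xu2026}.
We compare the two kinds of forecast directly, one market at a time, and without such conditions.

\smallskip\noindent\textbf{Contributions.}
We define the \emph{exposure} of a market, an explicit measure of how far its marginal impressions are from their later substitutes.
Exposure is a lower bound on regret even when all per-tick curves are known (Theorem~\ref{thm:lower}).
Our main result is that a controller with only aggregate forecasts, \emph{bracket-and-anchor pacing}, matches this bound up to a logarithmic factor on every market (Theorem~\ref{thm:main}).
The comparison widens the planner's error bars by a constant factor.
This factor can be close to one when ticks are short and the uncertainty about the level of spend dominates the uncertainty about the shape of the curve.
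Both the logarithm and some widening are necessary (Theorem~\ref{thm:tight}), so the price of aggregation is exactly logarithmic.
Theorem~\ref{thm:cpa} adds the CPA constraint.
Finally, min-pacing has linear regret on a market where the new controller has constant regret (Proposition~\ref{prop:pump}).

\section{Problem Setup}\label{sec:setup}

\paragraph{Ticks and prices.}
A campaign has ticks $t=1,\dots,T$.
Auctions are truthful, so a multiplier $\alpha$ wins the impressions whose \emph{efficiency}, or value per unit cost, exceeds the \emph{price} $\theta=1/\alpha$.
We scale values so that efficiencies lie in $(0,1)$.
Tick $t$ is a finite measure $\mu_t$ on $(0,1)$, where $\mu_t(U)$ is the total cost of its impressions with efficiency in $U$.
Its cost and value curves are $\mu_t((\theta,1))$ and $\int_{(\theta,1)}v\,d\mu_t(v)$.
Before seeing the tick, the bidder chooses a price $\theta_t$ and the fraction of ties to buy.

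The measures are arbitrary and may have atoms and gaps.
We write $\mu_{t:t'}=\sum_{k=t}^{t'}\mu_k$ and $\mu=\mu_{1:T}$, and $|\eta|$ is the total mass of a measure $\eta$.

\paragraph{Objective.}
Let $C$ and $V$ be the total cost and value of the purchases.
For a budget $B\in\mathbb R$, the score is $V-(C-B)_+$.
A known budget $B\ge0$ can be enforced exactly, because stopping when the spend reaches $B$ never lowers the score.
Define the hindsight price
\[
p(x):=\min\big(\{\theta\in[0,1]:\mu((\theta,1))\le x\}\cup\{1\}\big),\qquad x\in\mathbb R.
\]
With fractional purchases allowed, the best score in hindsight at budget $x$ is
\begin{equation}\label{eq:F}
F(x)=\int_0^x p(u)\,du=\min_{\theta\in[0,1]}\Big\{\theta x+\int(v-\theta)_+\,d\mu\Big\}.
\end{equation}
The regret is $\Reg:=F(B)-V+(C-B)_+$.

\paragraph{Uncertainty about the level of spend.}
We allow $B$ itself to be uncertain, for two reasons.
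First, under a CPA target the right amount to spend depends on the future (\S\ref{sec:cpa}).
Second, an uncertain budget represents the simplest kind of traffic uncertainty.
Suppose that the cap $B_0\ge|\mu|$ is known, and that an unknown amount $u$ of traffic of efficiency $1$ arrives at the very end.
The final value is then
\[
V+\min\{u,B_0-C\}=u+V-\big(C-(B_0-u)\big)_+ .
\]
Up to the constant $u$, this is the score at $B=B_0-u$.

\paragraph{Horizon-aggregate forecasts.}
Fix error bars $\eps_1\ge\dots\ge\eps_T>0$ and a ratio $\delta\in(0,1]$, and put $s_t:=\delta\eps_t$.
Before tick $t$, the controller sees its past spend $S_t$, the number $s_t$, an interval $J_t=[B_t^-,B_t^+]$, and a non-increasing right-continuous curve $\widehat N_t$.
We assume:
\begin{itemize}
\item[(F1)] $J_1\supseteq\dots\supseteq J_T\ni B$, and $J_t$ has length at most $\eps_t$;
\item[(F2)] $|\widehat N_t(\theta)-\mu_{t:T}((\theta,1))|\le s_t$ for all $\theta\in[0,1]$;
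\item[(F3)] $|\mu_t|\le s_t$.
\end{itemize}
The curve $\widehat N_t$ is GRM's predicted total cost curve, written in terms of price.
Condition (F3) says that the error bar covers the cost on offer between two replanning steps.
For a known budget one may take $J_t=\{B\}$ and $\delta=1$.

Within these limits the forecasts may be adversarial.
Our upper bounds hold path by path, so they apply to random markets with any dependence structure, on the event that (F1)--(F3) hold.

\paragraph{The per-tick planner.}
The benchmark knows $\mu_1,\dots,\mu_T$ exactly from the start.
It may randomize, and it may buy any sub-measure of each tick.
It lacks only the budget $B'$, which it learns through nested intervals containing $B'$, of lengths at most $w_1\ge\dots\ge w_T$.
Its local minimax regret is
\[
R^*(w):=\inf_{\text{planners}}\ \sup_{|B'-B|\le2w_1}\ \sup_{\text{intervals}}\ \E\,[\text{regret at budget }B'].
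\]
This quantity depends on the market, the arrival order, and $B$.
By the equivalence above, it is the best guarantee available from a per-tick forecaster that is exact except for one traffic volume.

\section{Bracket-and-Anchor Pacing}\label{sec:control}
Let
\[
\hat p_t(x):=\min\big(\{\theta\in[0,1]:S_t+\widehat N_t(\theta)\le x\}\cup\{1\}\big)
\]
be the price at which the forecast campaign spend falls to $x$.
When only the budget binds, min-pacing plays $\hat p_t(B)$.
We compute two ranges of plausible prices, an \emph{inner} and an \emph{outer window}:
\begin{align}
[l_t,h_t]&:=[\,\hat p_t(B_t^++2s_t),\ \hat p_t(B_t^--2s_t)\,],\label{eq:inner}\\
[L_t,H_t]&:=[\,\hat p_t(B_t^++5s_t),\ \hat p_t(B_t^--5s_t)\,].\label{eq:outer}
\end{align}
The \emph{depth} of $v$ in an interval $I=(a,b)$ is
\[
\varphi_I(v):=\max\{0,\min\{v-a,\,b-v\}\}.
\]
It is $1$-Lipschitz in $v$ and grows with $I$.
We abbreviate $\varphi_t:=\varphi_{(l_t,h_t)}$ and $z_t:=(l_t+h_t)/2$.

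\paragraph{Phase I: the bracket.}
The \emph{bracket} $[a_t,b_t]$ is the intersection of all outer windows so far, and the controller plays its midpoint.
Since the bracket only shrinks, forecast revisions cannot keep swinging the price back and forth.
The phase ends at the first tick $t_*$ at which $z_t$ falls outside the previous bracket.

\paragraph{Phase II: the anchor.}
The endpoint of the bracket that was crossed becomes a permanent \emph{anchor} $\pi$.
The controller keeps two \emph{guards} $\pi\pm r$ and plays $\pi$ by default.
If the inner window passes one guard, it plays that guard.
If the window passes both, it first enlarges $r$ by a factor greater than two.
Algorithm~\ref{alg:control} gives the details.

\begin{algorithm}[t]
\caption{Bracket-and-Anchor Pacing}
\label{alg:control}
\begin{algorithmic}[1]
\State $[a_0,b_0]\gets[0,1]$; start in Phase I
\For{$t=1,\dots,T$}
  \State Compute the windows \eqref{eq:inner}--\eqref{eq:outer}
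  \If{in Phase I and $z_t\notin[a_{t-1},b_{t-1}]$}
    \State $\pi\gets b_{t-1}$ if $z_t>b_{t-1}$ \Comment{upward exit}
    \State $\pi\gets a_{t-1}$ if $z_t<a_{t-1}$ \Comment{downward exit}
    \State $r\gets\max\{\varphi_{t-1}(\pi),\varphi_t(\pi)\}$; enter Phase II
  \EndIf
  \If{in Phase I}
    \State $[a_t,b_t]\gets[a_{t-1},b_{t-1}]\cap[L_t,H_t]$
    \State Play $(a_t+b_t)/2$, breaking ties arbitrarily
  \Else
    \State \textbf{if} $\varphi_t(\pi)>r$ \textbf{then} $r\gets2\varphi_t(\pi)$
    \If{$h_t>\pi+r$}
      \State Play $\pi+r$ and skip ties
    \ElsIf{$l_t<\pi-r$}
      \State Play $\pi-r$ and buy ties
    \Else
      \State Play $\pi$; buy ties iff the exit was downward
    \EndIf
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}
We first bound the planner's regret from below (\S\ref{sec:lower}) and the controller's regret from above (\S\ref{sec:upper}) by the same quantity.
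We then show that the remaining gap is inherent (\S\ref{sec:tight}) and add the CPA constraint (\S\ref{sec:cpa}).
Appendix~\ref{app:proofs} contains the complete proofs.

\subsection{Exposure limits every planner}\label{sec:lower}

\begin{definition}[Exposure]
Given widths $w=(w_t)$, let $\Lambda:=[p(B+w_1),\,p(B-w_1)]$.
A pair $(I,\eta)$, consisting of an open interval $I\subseteq(0,1)$ and a measure $\eta$, is \emph{admissible at $t$} if
\[
\eta\le\mu_{1:t}|_\Lambda\qquad\text{and}\qquad|\eta|+\mu_{t+1:T}(I)\le w_t .
\]
The exposure $\Gamma_t(w)$ is the supremum of $\int\varphi_I\,d\eta$ over the pairs admissible at $t$.
\end{definition}

Here $\Lambda$ is the range of efficiencies that might be marginal, and $\eta$ is a set of such impressions that have already been decided.
The interval $I$ is a range of efficiencies in which the remaining supply is too small to absorb the current uncertainty.
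Thus $\varphi_I(v)$ measures how far from $v$ one must look for a substitute.

\begin{theorem}[Lower bound]\label{thm:lower}
For every market, budget, and non-increasing positive sequence $w$,
\[
R^*(w)\ \ge\ \tfrac12\max_t\Gamma_t(w).
\]
\end{theorem}
\begin{proof}[Proof sketch]
Keep two budgets at distance $w_t$ possible until tick $t$ ends.
The two regrets sum to at least the cost of transporting the impressions ranked between these budgets onto impressions that arrive after $t$.
A truncation of $\varphi_I$ is a dual certificate for this transport cost.
\end{proof}

\subsection{Aggregate forecasts nearly attain the bound}\label{sec:upper}
Fix any $K>1+13\delta$ and put $q:=K/(1+13\delta)$.
Let $e_j:=\eps_1q^{1-j}$.
\emph{Epoch} $j$ consists of the ticks with $e_{j+1}<\eps_t\le e_j$, for
\[
1\le j\le m:=1+\lfloor\log_q(\eps_1/\eps_T)\rfloor .
\]
Let $G_j$ be the largest value of $\Gamma_t(K\eps)$ in epoch $j$, with $G_j=0$ if the epoch is empty.
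The controller does not use $K$, so the next bound holds for all $K$ at once.

\begin{theorem}[Near instance-optimality]\label{thm:main}
Under (F1)--(F3), Algorithm~\ref{alg:control} satisfies
\[
\Reg\ \le\ \kappa\sum_{j=1}^mG_j\ \le\ 2\kappa\,m\,R^*(K\eps),
\qquad\kappa:=\frac{500\,q}{\delta(q-1)} .
\]
\end{theorem}
\begin{proof}[Proof sketch]
We charge all decisions against the anchor.
In Phase I, a wrong decision costs at most its depth in the bracket, and these depths sum to at most $G_j$ in epoch $j$.
The margin between the two windows ensures that Phase I ends only after a definite mass of impressions near the anchor has gone by.
In Phase II, each radius costs a constant times $r\eps_t$, and the radius grows only when the anchor lies deep in an interval with little remaining supply.
The impressions that ended Phase I lie almost as deep in that interval.
They therefore certify a comparable exposure, and they can be reused in every later epoch.
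\end{proof}

For fixed $\delta$ and $K\ge2(1+13\delta)$, the ratio to the planner is $O(1+\log_K(\eps_1/\eps_T))$.
For $K=1+14\delta$, it is $O(\delta^{-3}(1+\log(\eps_1/\eps_T)))$.
Since $\Gamma_t(w)\le w_t/2$, taking $q=2$ also gives the worst-case bound
\begin{equation}\label{eq:worst}
\Reg=O(\eps_1/\delta).
\end{equation}

\subsection{The logarithm and the widening are necessary}\label{sec:tight}
An \emph{aggregate policy} is any randomized rule whose purchase at tick $t$ depends only on $T$, $\eps$, $\delta$, and $(J_k,\widehat N_k,\mu_k)_{k\le t}$.
It may inspect the current tick and buy any part of it.

\begin{theorem}[Price of aggregation]\label{thm:tight}
Let $K\ge1$ and $\delta\in(0,1]$.
\begin{itemize}
\item[(a)] For every integer $n\ge1$, there are $T$ and $\eps$ with $\eps_1/\eps_T\le(24K)^n/\delta$ such that the following holds.
Every aggregate policy has $\E\,\Reg\ge n/4$ on some instance that satisfies (F1)--(F3), has exact aggregate curves, and has $R^*(K\eps)\le2$.
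\item[(b)] Suppose $K<1+2\delta$. For every $\zeta\in(0,1)$, there are $T$ and $\eps$ with $\eps_1=1$ and $\eps_T=\zeta$ such that the following holds.
Every aggregate policy has $\E\,\Reg\ge(1+2\delta-K)/8$ on some instance that satisfies (F1)--(F3) and has $R^*(K\eps)\le K\zeta$.
\end{itemize}
\end{theorem}
\begin{proof}[Proof sketch]
For (a), efficiencies form a binary tree, and small batches arrive early along a hidden path from the root to a leaf.
The hindsight price is that leaf, so an aggregate policy must guess at each level.
The planner knows the path and bets that the price is its leaf.
If the bet is wrong, it pays at only one level.
For (b), the late supply is just enough to absorb the planner's uncertainty, and too little to absorb the controller's.
\end{proof}

For fixed $\delta$, part (a) matches Theorem~\ref{thm:main} in its dependence on $\eps_1/\eps_T$ and on large $K$.
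Part (b) shows that the threshold for a logarithmic ratio lies between $K=1+2\delta$ and $K=1+13\delta$.

\subsection{Budget and CPA together}\label{sec:cpa}
Now let $\OPT$ be the largest value subject to $C\le B_0$ and $C\le\tau V$, where $B_0>0$ and $\tau$ are known.

\paragraph{Assumptions.}
(C1)~For some $\gamma\in(0,1]$ and $x_0\in[0,B_0]$, we have $\tau F(x_0)-x_0\ge\gamma B_0$.
In our units this implies $\tau\ge1$.
(C2)~Clearing prices are disclosed, so $\mu_t$ is known after tick $t$.

\begin{theorem}[CPA reduction]\label{thm:cpa}
Assume (C1)--(C2), and assume (F2)--(F3) for a non-increasing positive sequence $(s_t)$.
Put
\[
B:=\max\{x\in[0,B_0]:x\le\tau F(x)\},\quad\delta:=\frac{\gamma}{4\tau},\quad\eps_t:=\frac{s_t}{\delta}.
\]
Intervals satisfying (F1) can be computed online without knowing $\gamma$.
Algorithm~\ref{alg:control}, run with these intervals and stopped when its spend reaches $B_0$, satisfies Theorem~\ref{thm:main}.
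Moreover, every outcome of every policy with $C\le B_0$ satisfies
\[
\max\Big\{\OPT-V,\ \frac{C-\tau V}{\tau}\Big\}\le\Reg\le\OPT-V+\frac{(C-\tau V)_+}{\gamma}.
\]
\end{theorem}

The controller therefore never exceeds the budget, and its lost value and CPA violation are both bounded by exposure.
The second inequality shows that $\Reg$ overstates these two quantities by at most a factor depending on $\tau$ and $\gamma$.

\section{Consequences}

\subsection{Min-pacing can lose a constant fraction}
The violation bounds of \cite{yang2026} concern feasibility.
The next example shows that feasibility and perfect training do not together imply good value.

\begin{proposition}\label{prop:pump}
For every $\zeta\in(0,\frac12)$, there are markets with $T=2n$ ticks, $n$ even, and continuous curves, on which min-pacing obtains at most a fraction $\frac{3+\zeta}{4(1-\zeta)}+o(1)$ of the optimal value, which is $\Theta(T)$.
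This happens in each of two cases:
\begin{itemize}
\item[(i)] all forecast errors are at most $1$, and Algorithm~\ref{alg:control} has regret $O(1)$;
\item[(ii)] ticks are independent, forecasts are exact conditional means, values are taken in expectation, and Algorithm~\ref{alg:control} has expected regret $O(\sqrt{T\log T})$.
\end{itemize}
\end{proposition}
\begin{proof}
Choose disjoint compact intervals in $(0,1)$, ordered as
\[
Y_n<\dots<Y_1<\zeta<1-\zeta<Z_1<\dots<Z_n<Z_* .
\]
Round $i$ has two ticks.
The first has mass $\xi_i\in\{0,2\}$ spread uniformly on $Z_*$.
The second has unit mass spread uniformly on each of $Y_i$ and $Z_i$.
The budget is $B=2n$, and $\tau$ is so large that every impression meets the CPA target.
The forecast replaces each unseen $\xi_i$ by $1$.
In case (i) the $\xi_i$ alternate, and in case (ii) they are independent and uniform.

Suppose that round $i$ starts with $2(n-i+1)$ left to spend.
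Every root of the budget equation then lies between $Y_i$ and $Z_i$, so min-pacing buys the first tick.
If $\xi_i=2$, it must next cut one unit from its plan.
It drops the worst planned unit, which is $Z_i$.
If $\xi_i=0$, it adds the best unplanned unit, which is $Y_i$.
In both cases the round costs $2$, so the supposition holds for all $i$.

Let $X$ count the rounds with $\xi_i=0$.
Then $V\le2n-(1-\zeta)X$, whereas $F(B)\ge(1-\zeta)\min\{2n,\,3n-2X\}$.
The stated fraction follows from $\E|X-n/2|=O(\sqrt n)$.

For Algorithm~\ref{alg:control}, stopped at spend $B$, apply \eqref{eq:worst} with $\delta=1$.
In case (i) take $\eps_t=2$.
In case (ii) take $\eps_t=2\sqrt{n\ln n}$.
By Hoeffding's maximal inequality, (F2) then fails with probability at most $2n^{-2}$, and the regret never exceeds $2n$.
\end{proof}

\subsection{Fast rates without stationarity}
Exposure is often easy to estimate.
Write $n_t:=T-t+1$.

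\begin{corollary}\label{cor:rates}
Assume (F1)--(F3).
Suppose that there are $c,d>0$ such that, for every $t$, every $v$ in the support of $\mu_{1:t}$, and every $\rho\in(0,1]$,
\[
\mu_{t+1:T}((v-\rho,v+\rho))\ge c\,n_t\rho^d-\eps_t .
\]
If $\eps_t=\Theta(n_t^\omega)$ with $0<\omega<1$, put $\chi:=\omega-(1-\omega)/d$.
Then the regret of Algorithm~\ref{alg:control} is $O(1)$ for $\chi<0$, $O(\log T)$ for $\chi=0$, and $O(T^\chi)$ for $\chi>0$.
If $\eps_t=\Theta(\sqrt{n_t\log(2n_t)})$ and $d=1$, the regret is $O(\log^2T)$.
The constants do not depend on $T$ or $B$.
\end{corollary}
\begin{proof}
Take $q=2$, and let $(I,\eta)$ be admissible at $t$.
For $v$ in the support of $\eta$, the open ball of radius $\varphi_I(v)$ around $v$ lies in $I$.
Hence $c\,n_t\varphi_I(v)^d\le(K+1)\eps_t$, and so $\Gamma_t=O(\eps_t(\eps_t/n_t)^{1/d})$.
Now sum over the epochs, along which $n_t$ decreases geometrically.
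\end{proof}

The hypothesis asks only that the efficiencies seen so far keep recurring in aggregate.
By Theorem~\ref{thm:cpa}, the same rates hold for lost value and CPA violation.

\section{Related Work}

\paragraph{Response models and pacing.}
Our question and the aggregate forecast interface come from \cite{yang2026}.
The rule of taking the smaller of two multipliers was studied in \cite{balseiro2024}.
For independent and identically distributed auctions, Feng, Padmanabhan, and Wang \cite{feng2023} obtain $\widetilde O(\sqrt T)$ regret and violation under budget and return-on-spend constraints.
Non-stationary allocation has been studied with estimated distributions \cite{jiang2025}, with one sample per period \cite{balseiro2023}, and with updated predictions of total demand \cite{lyu2023}.
These bounds hold uniformly over a class of markets.
Theorem~\ref{thm:main} adapts to each market.

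\paragraph{Fast regret rates.}
Constant regret is known for finitely many types \cite{arlotto2019,vera2021}.
Besbes, Kanoria, and Kumar \cite{besbes2022} find the exponents $\frac12-\frac1{2(1+\beta)}$ for identically distributed arrivals with gaps in the support.
These coincide with $\chi$ in Corollary~\ref{cor:rates} at $\omega=\frac12$ and $d=1+\beta$.
Their principle of moving the threshold into a nearby gap is a precursor of our midpoint rule.
Xu et al.\ \cite{xu2026} prove $O(\log^2T)$ regret for re-solving with several resources and independent, smoothly drifting, non-degenerate arrivals.
Cooper \cite{cooper2002} showed that re-solving can reduce revenue, and Proposition~\ref{prop:pump} shows how large the loss can be when such regularity is absent.
Zhang et al.\ \cite{zhang2016} approximate the optimal regret within a factor of two for two demand classes with a known correlated law.

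\paragraph{Sequential prediction intervals.}
We take the model of adversarial shrinking intervals from Feng et al.\ \cite{feng2025} and Chen, Chen, and Zhou \cite{chen2025}.
They compute minimax policies for staffing, ordering, and allocation problems in which future availability is known.
Their decision maker thus corresponds to our planner.
Our controller does not know when supply will be available.

\paragraph{Unknown arrival order.}
Ezra et al.\ \cite{ezra2023} introduced the comparison of order-unaware with order-aware online algorithms, and Ezra and Garbuz \cite{ezragarbuz2023} extended it to combinatorial settings.
Im et al.\ \cite{im2021} study online knapsack with a one-time prediction of the total size at each efficiency.
These works bound ratios of values.
We bound a ratio of regrets, which remains informative when both policies obtain almost all of the value.

\paragraph{Techniques.}
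Charging decisions against a fixed price is the usual Lagrangian argument.
The certificate in Theorem~\ref{thm:lower} is the easy direction of Kantorovich--Rubinstein duality.
The growth of the guards follows the doubling strategy for search on a line \cite{baeza1993}.

\section{Conclusion}
On every truthful market, a horizon-aggregate curve with error bars is as useful as exact per-tick curves, up to a logarithmic factor in regret and a constant factor in forecast accuracy.
Neither factor can be removed.
This justifies the prediction target of \cite{yang2026}, provided that the forecaster reports its uncertainty and the controller does more than re-solve.

Our results are theoretical, and we have not optimized the constants.
They require valid error bars and frequent replanning.
Uniform bidding in non-truthful auctions and campaigns with several unrelated budgets remain open.

\begin{thebibliography}{99}

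\bibitem{arlotto2019}
A. Arlotto and I. Gurvich.
Uniformly bounded regret in the multisecretary problem.
\emph{Stochastic Systems}, 2019.

\bibitem{baeza1993}
R. Baeza-Yates, J. Culberson, and G. Rawlins.
Searching in the plane.
\emph{Information and Computation}, 1993.

\bibitem{balseiro2024}
S. Balseiro, K. Bhawalkar, Z. Feng, H. Lu, V. Mirrokni, B. Sivan, and D. Wang.
A field guide for pacing budget and ROS constraints.
In \emph{ICML}, 2024.

\bibitem{balseiro2023}
S. Balseiro, R. Kumar, V. Mirrokni, B. Sivan, and D. Wang.
Robust budget pacing with a single sample.
In \emph{ICML}, 2023.

\bibitem{besbes2022}
O. Besbes, Y. Kanoria, and A. Kumar.
Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances.
arXiv:2205.09078.

\bibitem{chen2025}
X. Chen, Y. Chen, and Y. Zhou.
A minimax-MDP framework with future-imposed conditions for learning-augmented problems.
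arXiv:2505.00973.

\bibitem{cooper2002}
W. L. Cooper.
Asymptotic behavior of an allocation policy for revenue management.
\emph{Operations Research}, 2002.

\bibitem{ezra2023}
T. Ezra, M. Feldman, N. Gravin, and Z. G. Tang.
``Who is next in line?'' On the significance of knowing the arrival order in Bayesian online settings.
arXiv:2202.09215.

\bibitem{ezragarbuz2023}
T. Ezra and T. Garbuz.
The importance of knowing the arrival order in combinatorial Bayesian settings.
arXiv:2307.02610.

\bibitem{feng2025}
Y. Feng, V. Manshadi, R. Niazadeh, and S. Neyshabouri.
Robust dynamic staffing with predictions.
arXiv:2510.16663.

\bibitem{feng2023}
Z. Feng, S. Padmanabhan, and D. Wang.
Online bidding algorithms for return-on-spend constrained advertisers.
arXiv:2208.13713.

\bibitem{im2021}
S. Im, R. Kumar, M. Montazer Qaem, and M. Purohit.
Online knapsack with frequency predictions.
In \emph{NeurIPS}, 2021.

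\bibitem{jiang2025}
J. Jiang, X. Li, and J. Zhang.
Online stochastic optimization with Wasserstein-based nonstationarity.
\emph{Management Science}, 2025.

\bibitem{lyu2023}
L. Lyu and W. C. Cheung.
Online resource allocation: Bandits feedback and advice on time-varying demands.
arXiv:2302.04182.

\bibitem{vera2021}
A. Vera and S. Banerjee.
The Bayesian prophet: A low-regret framework for online decision making.
\emph{Management Science}, 2021.

\bibitem{xu2026}
H. Xu, O. Shen, P. Glynn, Y. Ye, and P. Jaillet.
A single-sample polylogarithmic regret bound for nonstationary online linear programming.
arXiv:2603.14673.

\bibitem{yang2026}
E. Yang, X. Zuo, and K.-M. Kim.
Constrained auto-bidding via generative response modeling.
In \emph{KDD}, 2026. arXiv:2605.27811.

\bibitem{zhang2016}
H. Zhang, C. Shi, C. Qin, and C. Hua.
Stochastic regret minimization for revenue management problems with nonstationary demands.
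\emph{Naval Research Logistics}, 2016.

\end{thebibliography}

\appendix

\section{Full Proofs}\label{app:proofs}
For a reference price $\pi\in[0,1]$, an impression is \emph{misclassified} if it is bought with $v<\pi$ or skipped with $v>\pi$.
Let $\ell_t(\pi)$ be the integral of $|v-\pi|$ over the misclassified part of $\mu_t$.
Define the \emph{terminal term}
\[
\ell_{\mathrm{end}}(\pi):=\pi(B-C)_++(1-\pi)(C-B)_+ .
\]

\begin{lemma}\label{lem:account}
For every $\pi\in[0,1]$,
$\Reg\le\sum_t\ell_t(\pi)+\ell_{\mathrm{end}}(\pi)$.
Equality holds if $\mu((\pi,1))\le B\le\mu([\pi,1))$.
\end{lemma}
\begin{proof}
We have $V=\pi C+\int(v-\pi)_+\,d\mu-\sum_t\ell_t(\pi)$.
The score therefore equals
\[
\pi B+\int(v-\pi)_+\,d\mu-\sum_t\ell_t(\pi)-\ell_{\mathrm{end}}(\pi).
\]
Now apply \eqref{eq:F}.
Under the stated condition, $\pi$ attains the minimum there.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (Lower Bound)}
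Fix $t$ and a pair $(I,\eta)$ admissible at $t$.
Let $\nu:=\mu_{t+1:T}$, and define $p^\nu$ and $F^\nu$ from $\nu$ as $p$ and $F$ were defined from $\mu$.
The map $p$ pushes Lebesgue measure on $\mathbb R$ forward to $\mu$, apart from mass at $0$ and $1$, where $\varphi_I$ vanishes.
The same holds for $p^\nu$ and $\nu$.

\begin{proof}
\textit{Step 1 (two budgets).}
Take $u_0$ with $|u_0-B|\le w_1$.
Put $c:=\varphi_I(p(u_0))$ and $\psi:=\min\{\varphi_I,c\}$.
For $0\le y<c$, the set $\{u:\psi(p(u))>y\}$ is an interval of length $\mu(\psi>y)$ that contains $u_0$.
These intervals are nested.
Hence there is an interval $Q=[u^-,u^+]\ni u_0$ of length $w_t$ that contains those of length at most $w_t$ and lies in the closure of each of the others.

Admissibility gives $\eta+\nu\le\mu$ and $(\eta+\nu)(I)\le w_t$.
Therefore
\[
\int_Q\psi(p(u))\,du=\int_0^c\min\{w_t,\mu(\psi>y)\}\,dy\ \ge\int\psi\,d(\eta+\nu).
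\]
For every $x$ we also have $\int_Q\psi(p^\nu(u-x))\,du\le\int\psi\,d\nu$.
Since $\psi$ is $1$-Lipschitz, subtraction gives
\begin{equation}\label{eq:transport}
\int_Q|p(u)-p^\nu(u-x)|\,du\ \ge\int\psi\,d\eta .
\end{equation}
The adversary announces $Q$ at ticks $1,\dots,t$.
The budget is $u^-$ or $u^+$, and it is revealed afterwards.
Both budgets are within $2w_1$ of $B$.

\textit{Step 2 (regret as a function of the budget).}
Condition on the planner's randomness.
Its spend $x$ and value $V_0$ in the first $t$ ticks are the same for both budgets.
Its regret at budget $u$ is at least
\[
g(u):=F(u)-V_0-F^\nu(u-x)\ \ge0,
\]
and $g'(u)=p(u)-p^\nu(u-x)$ almost everywhere.

Choose $\theta_0\in[0,1]$ with $\mu_{1:t}((\theta_0,1))\le x\le\mu_{1:t}([\theta_0,1))$, and write $\theta:=p^\nu(u-x)$.
If $\theta\ge\theta_0$, then either $\theta=1$ or $\mu((\theta,1))\le x+(u-x)$, and so $p(u)\le\theta$.
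If $\theta<\theta_0$, then every $\theta'\in[0,\theta)$ has $\mu((\theta',1))>x+(u-x)$, and so $p(u)\ge\theta$.
As $\theta$ is non-increasing in $u$, the function $g$ is first non-increasing and then non-decreasing.

\textit{Step 3.}
Since $g\ge0$, Step 2 and \eqref{eq:transport} give
\[
g(u^-)+g(u^+)\ \ge\int_Q|g'(u)|\,du\ \ge\int\psi\,d\eta .
\]
Taking expectations yields $R^*(w)\ge\frac12\int\min\{\varphi_I,c\}\,d\eta$.
Because $\eta\le\mu|_\Lambda$, $\eta$-almost every $v$ equals $p(u)$ for some $u$ with $|u-B|\le w_1$.
The supremum of the last integral over $u_0$ is therefore $\int\varphi_I\,d\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Near Instance-Optimality)}
The second inequality follows from Theorem~\ref{thm:lower}, so we prove the first.
Put $w_t:=K\eps_t$ and $G:=\sum_jG_j$.
For $t$ in epoch $j$,
\begin{equation}\label{eq:room}
w_t\ \ge\ Ke_j/q=(1+13\delta)e_j .
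\end{equation}
Define the true projected spends
\[
P_t(\theta):=S_t+\mu_{t:T}((\theta,1)),\qquad P_t(\theta-):=S_t+\mu_{t:T}([\theta,1)).
\]
The increment $P_{t+1}(\theta)-P_t(\theta)$ is the mass bought at tick $t$ with $v\le\theta$, minus the mass skipped with $v>\theta$.
By (F3), it is at most $s_t$ in absolute value.
It is zero if the controller plays $\theta$ and skips ties.
The corresponding statements hold for $P_t(\theta-)$, with ties bought.

\begin{proof}
\textit{Step 1 (windows).}
By (F2), for $\theta\in[0,1)$,
\begin{equation}\label{eq:root}
\begin{aligned}
\theta\ge\hat p_t(x)&\ \Rightarrow\ P_t(\theta)\le x+s_t,\\
\theta<\hat p_t(x)&\ \Rightarrow\ P_t(\theta)\ge x-s_t .
\end{aligned}
\end{equation}
Taking left limits gives, for $\theta\in(0,1]$,
\begin{equation}\label{eq:rootleft}
\begin{aligned}
\theta\le\hat p_t(x)&\ \Rightarrow\ P_t(\theta-)\ge x-s_t,\\
\theta>\hat p_t(x)&\ \Rightarrow\ P_t(\theta-)\le x+s_t .
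\end{aligned}
\end{equation}
If $L_t<H_t$, then $P_t(L_t)\le B_t^++6s_t$ and $P_t(H_t-)\ge B_t^--6s_t$.
Hence in all cases
\begin{equation}\label{eq:thin}
\mu_{t:T}((l_t,h_t))\le\mu_{t:T}((L_t,H_t))\le(1+12\delta)\eps_t .
\end{equation}
Next, $[L_1,H_1]\subseteq\Lambda$.
Indeed, either $L_1=1$ or $P_1(L_1)\le B+w_1$, so $L_1\ge p(B+w_1)$.
Also, every $\theta\in[0,H_1)$ has $P_1(\theta)\ge B_1^--6s_1>B-w_1$, so $H_1\le p(B-w_1)$.
Tick $1$ is always in Phase I, and thus $[a_t,b_t]\subseteq\Lambda$ for every tick $t$ of that phase.
For these ticks we also have $z_t\in[a_t,b_t]$.

\textit{Step 2 (the reference price).}
For the analysis, run the algorithm for one more tick $T+1$.
This tick is empty, with $\widehat N_{T+1}=0$, $J_{T+1}=\{B\}$, and $\eps_{T+1}=s_{T+1}=0$.
Then $P_{T+1}\equiv C$.
Both windows equal $\{1\}$ if $C>B$, and both equal $\{0\}$ otherwise.

If Phase I survives this tick, set $\pi:=z_{T+1}$, so that $\ell_{\mathrm{end}}(\pi)=0$.
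Otherwise Phase II starts at some $t_*\in\{2,\dots,T+1\}$, and $\pi$ is its anchor.
In both cases $\pi$ lies in every bracket.
We apply Lemma~\ref{lem:account} with this $\pi$.

\textit{Step 3 (Phase I).}
An impression misclassified at a Phase I tick $t$ lies between $\pi$ and the midpoint of $[a_t,b_t]$.
Hence $|v-\pi|\le\varphi_{(a_t,b_t)}(v)$, and Phase I contributes at most
\[
A:=\sum_{t\text{ in Phase I}}\int\varphi_{(a_t,b_t)}\,d\mu_t .
\]
Let $t',\dots,t''$ be the Phase I ticks of epoch $j$.
Put $I:=(a_{t'},b_{t'})$ and $\eta:=\mu_{t':t''}|_I$.
By \eqref{eq:thin} and \eqref{eq:room},
\[
|\eta|+\mu_{t''+1:T}(I)=\mu_{t':T}(I)\le(1+12\delta)e_j\le w_{t''},
\]
so $(I,\eta)$ is admissible at $t''$.
The brackets are nested, so these ticks contribute at most $\int\varphi_I\,d\eta\le G_j$ to $A$.
Thus
\begin{equation}\label{eq:A}
A\le G .
\end{equation}
This proves the theorem if Phase II never starts.

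From now on we assume an upward exit.
For a downward exit, reflect the argument: exchange the two ends of every interval, buying and skipping, $P_t(\theta)$ and $P_t(\theta-)$, and \eqref{eq:root} and \eqref{eq:rootleft}.
With $t_0:=t_*-1$, an upward exit gives
\begin{equation}\label{eq:exit}
L_{t_0}\le z_{t_0}\le\pi=b_{t_0}<z_{t_*}\le h_{t_*}\le1 .
\end{equation}

\textit{Step 4 (a witness near the anchor).}
Since $\pi<1$, there is $\sigma\le t_0$ with $H_\sigma=\pi$.
Then $b_t=\pi$ for $\sigma\le t\le t_0$.
By \eqref{eq:root}, \eqref{eq:exit}, and (F1),
\[
P_\sigma(\pi)\le B_\sigma^--4s_\sigma,\qquad
P_{t_*}(\pi)\ge B_{t_*}^--3s_{t_*}\ge B_\sigma^--3s_\sigma .
\]
Let $\eta_*$ be the measure of the purchases with $v\le\pi$ at ticks $\sigma,\dots,t_0$.
Only these purchases can raise $P_t(\pi)$, so $|\eta_*|\ge s_\sigma$.
A purchase of this kind at tick $t$ lies in the upper half of $[a_t,b_t]$, where $\pi-v=\varphi_{(a_t,b_t)}(v)$.
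Therefore
\begin{equation}\label{eq:witness}
\eta_*\le\mu_{1:t_0}|_\Lambda,\qquad|\eta_*|\ge\delta\eps_{t_0},\qquad\int|v-\pi|\,d\eta_*\le A .
\end{equation}

\textit{Step 5 (invariants of Phase II).}
Let $r_0$ be the initial radius.
For $k\ge1$, let $r_k$ be the radius after the $k$-th enlargement, and let $t_k$ be the tick of that enlargement.
Then $r_k>2r_{k-1}$.
Also $t_*<t_k\le T$, because $\varphi_{t_*}(\pi)\le r_0$ and $\varphi_{T+1}=0$.
\emph{Stage} $k$ consists of the ticks played with radius $r_k$.

Put $E_t:=(1+7\delta)\eps_t$.
We claim that the following hold before and after each tick of stage $k$:
\begin{itemize}
\item[(I1)] $|P_t(\pi)-B|\le E_{t_k}$;
\item[(I2)] $\pi+r_k\ge1$ or $P_t(\pi+r_k)\le B$;
\item[(I3)] $\pi-r_k\le0$ or $P_t((\pi-r_k)-)\ge B$.
\end{itemize}

We first check them at $t_*$.
The lower bound in (I1) was shown in Step 4.
For the upper bound, $\pi\ge L_{t_0}$ gives $P_{t_0}(\pi)\le B_{t_0}^++6s_{t_0}$, and one tick adds at most $s_{t_0}$.
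By \eqref{eq:exit}, $\varphi_{t_0}(\pi)=(h_{t_0}-\pi)_+$, so $\pi+r_0\ge h_{t_0}$.
If $\pi+r_0<1$, it follows that $P_{t_0}(\pi+r_0)\le B-s_{t_0}$, which gives (I2) one tick later.
Again by \eqref{eq:exit}, $\varphi_{t_*}(\pi)=(\pi-l_{t_*})_+$.
So $\pi-r_0\le l_{t_*}$, and \eqref{eq:rootleft} gives (I3).

An enlargement preserves (I2) and (I3), since $P_t$ is non-increasing.
It occurs only when $l_t<\pi<h_t$, and then \eqref{eq:root} gives (I1) with the new bound $E_{t_k}$.

Now consider a tick $t$ of stage $k$, after any enlargement.
We have $\varphi_t(\pi)\le r_k$, so at most one of the conditions $h_t>\pi+r_k$ and $l_t<\pi-r_k$ holds.
If the first holds, the controller plays the upper guard, and $P_t(\pi+r_k)$ does not change.
If it fails and $\pi+r_k<1$, then $P_t(\pi+r_k)\le B-s_t$ by \eqref{eq:root}.
In either case (I2) survives the tick.
The same reasoning with \eqref{eq:rootleft} applies to (I3).

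It remains to maintain (I1).
The default action leaves $P_t(\pi)$ unchanged.
When the upper guard is played,
\begin{equation}\label{eq:up}
B-E_t\le P_t(\pi+r_k)\le P_{t+1}(\pi)\le P_t(\pi).
\end{equation}
The first inequality is \eqref{eq:root}.
The second holds because $P_t(\pi+r_k)=P_{t+1}(\pi+r_k)$, and the third because nothing with $v\le\pi$ is bought.
Similarly, when the lower guard is played,
\begin{equation}\label{eq:down}
P_t(\pi)\le P_{t+1}(\pi)\le P_t((\pi-r_k)-)\le B+E_t .
\end{equation}
Since $E_t\le E_{t_k}$, the claim follows.

\textit{Step 6 (cost of Phase II).}
The default action misclassifies nothing.
In stage $k$, the upper guard misclassifies only impressions in $(\pi,\pi+r_k]$.
At its first use in the stage, the entire remaining mass of this interval is $P_t(\pi)-P_t(\pi+r_k)$.
This is at most $2E_{t_k}$, by (I1) and \eqref{eq:up}.
In the same way, \eqref{eq:down} shows that the lower guard misclassifies mass at most $2E_{t_k}$, all of it in $[\pi-r_k,\pi]$.
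Stage $k$ thus costs at most $4E_{t_k}r_k$.

Now apply the invariants at tick $T+1$, in the last stage $k$.
By (I1), $|C-B|\le E_{t_k}$.
If $C>B$, then (I2) forces $1-\pi\le r_k$.
If $C<B$, then (I3) forces $\pi\le r_k$.
Hence $\ell_{\mathrm{end}}(\pi)\le E_{t_k}r_k$.
Since $E_t\le8\eps_t$, we obtain
\begin{equation}\label{eq:total}
\Reg\le A+40\sum_{k\ge0}\eps_{t_k}r_k .
\end{equation}

\textit{Step 7 (charging the radii to exposure).}
Let $t_k$ lie in epoch $j$.
By construction, $r_k\le2\varphi_I(\pi)$, where $I$ is the open inner window at tick $t_k$ or, if $k=0$, possibly at tick $t_0+1$.
In either case, \eqref{eq:thin} gives $\mu_{t_k+1:T}(I)\le(1+12\delta)e_j$.

Put $\bar e_j:=\min\{e_j,\eps_{t_0}\}$, and scale $\eta_*$ to a measure $\eta$ of mass $\delta\bar e_j$.
By \eqref{eq:witness}, the scale factor is at most $\bar e_j/\eps_{t_0}\le1$.
By \eqref{eq:room}, the pair $(I,\eta)$ is admissible at $t_k$.
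Integrating $\varphi_I(\pi)\le\varphi_I(v)+|v-\pi|$ against $\eta$ gives
\[
\delta\bar e_j\,\varphi_I(\pi)\le G_j+A\,\bar e_j/\eps_{t_0}.
\]
The radii with $t_k$ in epoch $j$ sum to at most twice the last of them, and each has $\eps_{t_k}\le\bar e_j$.
Consequently
\[
\sum_{k:\ t_k\text{ in epoch }j}\eps_{t_k}r_k\ \le\ \frac4\delta\big(G_j+A\,\bar e_j/\eps_{t_0}\big).
\]
Let $t_0$ lie in epoch $j_0$.
Only the epochs $j\ge j_0$ occur here.
Since $e_{j_0+1}<\eps_{t_0}$, we have $\sum_{j\ge j_0}\bar e_j/\eps_{t_0}\le1+\frac q{q-1}$.
Combining this with \eqref{eq:A} and \eqref{eq:total},
\[
\Reg\le G+\frac{160}{\delta}\Big(2+\frac q{q-1}\Big)G\le\frac{500\,q}{\delta(q-1)}\,G .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight} (Price of Aggregation)}

\begin{proof}[Proof of (a)]
\textit{Step 1 (the instances).}
For $1\le j\le n$, put
\[
M_j:=2^{n+2}(12K)^{n-j}/\delta .
\]
The odd multiples of $2^{-j}$ in $(0,1)$ form \emph{level} $j$.
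Let $\mu$ have an atom of mass $M_j$ at each point of level $j$, for all $j\le n$.
Every instance has this aggregate.

An instance is indexed by an odd multiple $\lambda$ of $2^{-n-1}$ in $(0,1)$.
Its budget is $B:=\mu((\lambda,1))$.
Let $D_j$ be the open dyadic interval of length $2^{1-j}$ that contains $\lambda$, and let $v_j$ be its midpoint.
Then $v_j$ has level $j$, and
\[
\mu(D_j)=\sum_{i=j}^n2^{i-j}M_i\le2M_j .
\]
Tick $j\le n$ consists of mass $2^j$ at $v_j$, with
\[
\eps_j:=2M_j,\qquad J_j:=\big[\mu([\sup D_j,1)),\ \mu((\inf D_j,1))\big].
\]
These $n$ ticks have total mass less than $2^{n+1}\le M_n/2$.
The remainder $\nu$ of $\mu$ is split into equal ticks of mass at most $\delta/K$, whose number does not depend on $\lambda$.
For these ticks, $\eps_t:=1/K$ and $J_t:=\{B\}$.
All aggregate curves are reported exactly.
Then (F1)--(F3) hold, and $\eps_1/\eps_T=2KM_1\le(24K)^n/\delta$.

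\textit{Step 2 (aggregate policies).}
Draw $\lambda$ uniformly.
Everything that an aggregate policy sees through tick $j\le n$ is determined by $D_j$.
Given $D_j$,
\[
\E(\lambda-v_j)_+=\E(v_j-\lambda)_+=2^{-j-2}.
\]
Hence $\E\,\ell_j(\lambda)=2^j\cdot2^{-j-2}=1/4$, whatever part of the tick is bought.
Lemma~\ref{lem:account} holds with equality at $\pi=\lambda$.
So the expected regret is at least $n/4$ on average over $\lambda$, and hence for some $\lambda$.

\textit{Step 3 (the planner).}
The planner may depend on the instance, so it knows $\lambda$ and $B$.
It faces a budget $B'$ and nested intervals $J_t'$ of length at most $K\eps_t$.
At tick $j\le n$, it follows the first applicable rule:
\begin{itemize}
\item[(R1)] if $\min J_j'>B+3M_j$, buy the tick;
\item[(R2)] if $\max J_j'<B-3M_j$, skip the tick;
\item[(R3)] buy the tick if $v_j>\lambda$, and skip it otherwise.
\end{itemize}
It then picks $B''\in J_{n+1}'$ and completes its purchases optimally for the budget $B''$.
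Both $F$ and the score are non-decreasing and $1$-Lipschitz in the budget, and $|B'-B''|\le1$.
It therefore suffices to show that the regret at $B''$ is at most $1$.

Let $x\in[0,M_n/2]$ be the spend in the first $n$ ticks, and let $\pi:=p^\nu(B''-x)$.
In Lemma~\ref{lem:account} at budget $B''$, the later ticks and the terminal term contribute zero.
The definition of $\pi$ gives, for $v\in(0,1)$,
\begin{equation}\label{eq:rank}
\begin{aligned}
\pi<v&\ \Rightarrow\ B''\ge\mu([v,1))-M_n/2,\\
\pi>v&\ \Rightarrow\ B''\le\mu((v,1))+M_n/2 .
\end{aligned}
\end{equation}

\textit{Step 4 (at most one mistake).}
Put $\Delta:=B''-B$.
Suppose that tick $j\le n$ is skipped although $\pi<v_j$.
Since $\mu([v_j,1))\ge B-\mu(D_j)$, \eqref{eq:rank} gives $\Delta>-3M_j$.
As $B''\in J_j'$, rule (R2) did not apply.
So (R3) applied, and $v_j<\lambda$.
Then $\mu([v_j,1))\ge B+M_j$, and \eqref{eq:rank} gives $\Delta\ge M_j/2$.
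Since (R1) did not apply, $\Delta\le3M_j+2KM_j\le5KM_j$.

Moreover, $\pi\ge\inf D_j$.
Otherwise $\inf D_j$ would be a point of a level less than $j$, and \eqref{eq:rank} would give $\Delta\ge12KM_j-M_n/2>5KM_j$.
Hence $\ell_j(\pi)\le2^j\cdot2^{-j}=1$.

Symmetrically, if tick $j$ is bought although $\pi>v_j$, then $-\Delta\in[M_j/2,\,5KM_j]$ and $\ell_j(\pi)\le1$.
The intervals $[M_j/2,\,5KM_j]$ are pairwise disjoint.
So at most one tick is misclassified, and the regret at $B''$ is at most $1$.
\end{proof}

\begin{proof}[Proof of (b)]
We use two instances.
Each has two blocks of ticks, divided finely enough for (F3).
In both, the first block has $\eps_t=1$, $J_t=[11,12]$, and total mass $20$ at efficiency $\frac12$.
The second block has $\eps_t=\zeta$, exact forecasts of the curve and budget, and mass $K$ at efficiency $\frac12$.

Instance 1 has $B=12$.
Instance 2 has $B=11$, and its second block contains an additional mass $2\delta$ at efficiency $\frac34$.
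During the first block, the forecast reports the remaining mass at $\frac12$ exactly and reports mass $\delta$ at $\frac34$.
This satisfies (F2) in both instances, so they cannot be distinguished during that block.

Let $x$ be the spend in the first block.
Lemma~\ref{lem:account} holds with equality at $\pi=\frac12$.
The regret is therefore at least $\frac12(12-K-x)_+$ in instance 1.
In instance 2 it is at least $\frac14(x+2\delta-11)_+$, because this excess must be either overspent or skipped at efficiency $\frac34$.
The two bounds sum to at least $(1+2\delta-K)/4$, which gives the claim for aggregate policies.

The planner knows the mass $y\in\{0,2\delta\}$ at efficiency $\frac34$.
It spends $\min J_1'-y$ in the first block.
This amount lies in $[0,20]$, because $K<3$ and $|B'-B|\le2K$.
For every budget in $J_1'$, the second block can then complete an optimal purchase.
The planner does so for a budget in the first interval that it receives during that block.
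This budget is within $K\zeta$ of $B'$, so the regret is at most $K\zeta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cpa} (CPA Reduction)}

\begin{proof}
\textit{Step 1 (the effective budget).}
Define
\[
\mathcal B(y):=\max\{x\in[0,B_0]:x-\tau F(x)\le y\},
\]
with value $0$ if the set is empty.
Then $\mathcal B$ is non-decreasing and $\mathcal B(0)=B$.
By (C1) and the concavity of $F$, the function $\mathcal B$ is concave on $[-\gamma B_0,\infty)$.
Its values lie in $[0,B_0]$, so
\begin{equation}\label{eq:lip}
|\mathcal B(y)-B|\le|y|/\gamma
\end{equation}
on this range.
For $y<-\gamma B_0$, the same bound is trivial.

Any purchase that meets both constraints has $C\le\tau V\le\tau F(C)$.
Hence it has $C\le B$ and $V\le F(B)$.
Conversely, the best purchase of cost at most $B$ has $C\le B\le\tau F(B)=\tau V$.
Thus $\OPT=F(B)$.

\textit{Step 2 (the intervals).}
By (C2), the controller can compute
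\[
\widehat F_t(x):=\min_{\theta\in[0,1]}\Big\{\theta x+\int_\theta^1\big(\mu_{1:t-1}((v,1))+\widehat N_t(v)\big)\,dv\Big\}.
\]
By \eqref{eq:F} and (F2), $|\widehat F_t-F|\le s_t$.
Define $\widehat{\mathcal B}_t$ from $\widehat F_t$ as $\mathcal B$ was defined from $F$.
Then
\[
\mathcal B(-2\tau s_t)\le\widehat{\mathcal B}_t(-\tau s_t)\le B\le\widehat{\mathcal B}_t(\tau s_t)\le\mathcal B(2\tau s_t).
\]
Let $J_t$ be the intersection of the intervals $[\widehat{\mathcal B}_k(-\tau s_k),\widehat{\mathcal B}_k(\tau s_k)]$ over $k\le t$.
By \eqref{eq:lip}, its length is at most $4\tau s_t/\gamma=\eps_t$, so (F1) holds.

Theorem~\ref{thm:main} now applies to the run without stopping.
Stopping at $B_0\ge B$ lowers $(C-B)_+$ by the spend removed, and it lowers $V$ by at most that amount.
So it does not increase the regret.

\textit{Step 3 (the two inequalities).}
By Step 1, $\Reg=\OPT-V+(C-B)_+\ge\OPT-V$.
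Since $B\le\tau\,\OPT$ and $\tau\ge1$,
\[
C-\tau V\le(C-B)+\tau(\OPT-V)\le\tau\,\Reg .
\]
For the other direction, put $y:=(C-\tau V)_+$.
Then $C-\tau F(C)\le y$ and $C\le B_0$.
By \eqref{eq:lip}, $C\le\mathcal B(y)\le B+y/\gamma$.
Hence $(C-B)_+\le y/\gamma$, as required.
\end{proof}

\end{document}
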